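# When can a differential network be estimated directly?

Claude

*Autonomous unpublished manuscript*

## Summary

A sparse difference of two precision matrices can be estimated from a sample whose size is logarithmic in the dimension, even if both matrices are dense. This paper determines which other definitions of a network share that property, and what the remaining ones cost. Each network is modelled as $f(\Sigma)$, where $\Sigma$ is a covariance matrix and $f$ is any nonconstant continuous function. For rational $f$, let $L$ be the total degree of the numerator of $f(y)-f(x)$. With $n$ observations per group, $p$ variables and $s$ changed entries, the minimax Frobenius error is shown to be of order
$$\{n^{-1}s\log p\,(1+p/n)^{L-1}\}^{1/2}$$
whenever this quantity is small. The rate is exact if $s$ is at least a power of $p$, is otherwise correct to within $(\log p)^{1/2}$, and is attained by a linear program. Every nonrational $f$ requires $p^{1-o(1)}$ observations. Logarithmic sample sizes therefore suffice if and only if $f$ is linear fractional.

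*Some key words:* Differential network; High dimensionality; Matrix function; Minimax lower bound; Rational function.

## 1. Introduction

Studies that compare two biological conditions often ask which connections between genes have changed (Ideker & Krogan, 2012; Shojaie, 2021). The networks themselves may be far too complicated to learn from the available subjects. Direct estimation, introduced for precision matrices by Zhao et al. (2014), rests on the idea that this need not matter: the cost of learning a change should reflect only the complexity of the change.

The precision matrix is one of several ways of turning a covariance matrix $\Sigma$ into a network. Coexpression analysis uses $\Sigma$ itself. Network deconvolution applies the map $x/(1+x)$ to its eigenvalues (Feizi et al., 2013). Sparsity has also been imposed on $\log\Sigma$ (Battey, 2017), conservation laws lead to $\Sigma^{-1/2}$ (Rayas et al., 2023), and graph signal processing allows a general spectral link between network and covariance (Segarra et al., 2017). All of these have the form $f(\Sigma)$, with $f$ applied to the eigenvalues. In fact, diagonalizing $\Sigma$ shows that a rule must have this form if it commutes with orthogonal changes of variables and acts separately on independent blocks of variables.

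Let $X_1,\ldots,X_n\sim N(0,\Sigma_X)$ and $Y_1,\ldots,Y_n\sim N(0,\Sigma_Y)$ be independent $p$-vectors. Fix a compact interval $J\subset(0,\infty)$ and a known, continuous, nonconstant function $f$ on $J$. The differential network is
$$\Delta_0=f(\Sigma_Y)-f(\Sigma_X).$$
The question is how large $n$ must be when $\Delta_0$ is sparse and the individual networks are not. It is answered here for every $f$. With a bounded number of changes, the exponent of $p$ in the required sample size is always one of
$$0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \ldots,\ 1,$$
and it can be read from the formula for $f$.

## 2. Previous approaches

For $f(x)=1/x$, Zhao et al. (2014) combined the identity $\Sigma_X\Delta_0\Sigma_Y=\Sigma_X-\Sigma_Y$ with $\ell_1$ minimization. The same identity underlies the D-trace estimator of Yuan et al. (2017) and the latent variable method of Na et al. (2021). Under bounded eigenvalues the optimal Frobenius rate is $(s\log p/n)^{1/2}$ (Cai & Zhang, 2021); Zhao et al. (2024) give related minimax results. This work does not say whether the identity is a convenience or whether something like it is necessary.

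The closest proposal for another function is that of Rayas et al. (2023), who treated $f(x)=x^{-1/2}$ by putting square roots of sample covariance matrices into the D-trace loss. They studied uniqueness of the solution and reported simulations against a sample size scaled by $\log p$, but gave no error bound. No minimax theory for sparse differences appears to be available beyond the linear fractional case.

A second line of work concerns functionals of an unstructured covariance matrix. Koltchinskii (2021) studied efficient estimation of linear functionals of $f(\Sigma)$ when $p$ is smaller than $n$. For $n<p$, Kong & Valiant (2017, 2018) used unbiased estimators of polynomials in $\Sigma$. The variance $p^{k-1}/n^k$ for a term of degree $k$ appears in their 2018 paper, together with nearly linear lower bounds for estimating the noise level of a regression to high accuracy. The estimator in § 3 combines their use of unbiased products with the constrained minimization of Candès & Tao (2007) and Zhao et al. (2014).

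The main contribution here is the converse. Lower bounds for unstructured functionals do not transfer to sparse differences, as the precision matrix shows. It is necessary to construct noncommuting pairs of covariance matrices that satisfy the sparsity constraint exactly and remain indistinguishable up to the correct power of $p$.

## 3. Direct estimation of the difference of two matrix functions

### 3·1. *The order of a network model*

The Euclidean norm of a vector is written $|\cdot|$. For matrices, $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.

Suppose that $f=P/Q$ on $J$ for coprime real polynomials $P$ and $Q$. Since $f$ is continuous, $Q$ can be taken positive on $J$. Put
$$\Gamma(x,y)=Q(x)P(y)-P(x)Q(y)=\sum_{i,j}\gamma_{ij}x^iy^j .$$
The *order* $L$ of $f$ is the total degree of $\Gamma$. If $f$ is not rational, put $L=\infty$.

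The span of $P$ and $Q$ has a basis $P_1,Q_1$, with $P_1$ monic of degree $d=\max(\deg P,\deg Q)$ and $Q_1$ of degree $d_0<d$. Changing to this basis multiplies $\Gamma$ by a nonzero constant, so
$$L=d+d_0. \tag{1}$$
In particular, $L=1$ exactly when $f$ is linear fractional, that is, a ratio of polynomials of degree at most one.

### 3·2. *Constrained optimization approach*

For rational $f$, the differential network solves
$$Q(\Sigma_X)\,\Delta_0\,Q(\Sigma_Y)=\sum_{i,j}\gamma_{ij}\Sigma_X^i\Sigma_Y^j. \tag{2}$$
Powers of a sample covariance matrix are badly biased when $p>n$. Each sample is therefore split into $L$ blocks of size $\lfloor n/L\rfloor$, with uncentred sample covariance matrices $\hat\Sigma_{X,1},\ldots,\hat\Sigma_{X,L}$ and $\hat\Sigma_{Y,1},\ldots,\hat\Sigma_{Y,L}$. Replace each $\Sigma_X^i$ by $\hat\Sigma_{X,1}\cdots\hat\Sigma_{X,i}$, and each $\Sigma_Y^j$ by $\hat\Sigma_{Y,1}\cdots\hat\Sigma_{Y,j}$. This gives unbiased estimators $\hat Q_X$, $\hat Q_Y$ and $\hat\Gamma$ of $Q(\Sigma_X)$, $Q(\Sigma_Y)$ and the right-hand side of (2). Define
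$$\hat\Delta\in\arg\min|\Delta|_1\quad\text{subject to}\quad|\hat Q_X\Delta\hat Q_Y-\hat\Gamma|_\infty\leqslant\lambda_n, \tag{3}$$
with $\hat\Delta=0$ if there is no feasible point.

### 3·3. *Implementation*

Problem (3) is a linear program with $O(p^2)$ variables and constraints, and it does not use the value of $s$. For $f(x)=1/x$ it is the first program of Zhao et al. (2014). Unknown means can be removed by taking scaled differences of disjoint pairs of observations, which affects only constants.

## 4. Theoretical properties

Only two conditions are imposed.

*Condition* 1. At most $s$ entries of $\Delta_0$ on or above the diagonal are nonzero.

*Condition* 2. The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $J$.

The minimax error $R=R(n,p,s)$ is the infimum of those $r$ for which some estimator is within $r$ of $\Delta_0$ in Frobenius norm, with probability at least $9/10$, for every pair satisfying these conditions. Positive constants $c$, $C$ and $p_0$ depend only on $f$, $J$ and, where present, the integer $k$. Limits are taken as $p\to\infty$. For finite $L$, write
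$$\epsilon_n=\left\{\frac{\log p}{n}\Big(1+\frac pn\Big)^{L-1}\right\}^{1/2}.$$

**THEOREM 1.** *Let $n\geqslant2$, $p\geqslant p_0$ and $6\leqslant s\leqslant p$.*

(i) *Suppose that $f$ is rational. If $s\epsilon_n^2\leqslant c$, then*
$$c\left\{\frac{s\log s}{n}\Big(1+\frac pn\Big)^{L-1}\right\}^{1/2}\leqslant R\leqslant C\left\{\frac{s\log p}{n}\Big(1+\frac pn\Big)^{L-1}\right\}^{1/2}.$$
*Along any sequence with $s\geqslant p^\kappa$ for a fixed $\kappa>0$, $R\to0$ if and only if*
$$\frac{n}{s\log p+(s\log p)^{1/L}\,p^{1-1/L}}\to\infty .$$

(ii) *Suppose that $f$ is not rational. For each $\gamma<1$ there is $c_\gamma>0$ such that $R\geqslant c_\gamma s^{1/2}$ for all large $p$ and all $n\leqslant p^\gamma$. For fixed $s$, $R\to0$ if and only if $\liminf\log n/\log p\geqslant1$.*

Apart from logarithms, the required sample size in (i) is $s^{1/L}p^{1-1/L}$, a weighted geometric mean of the number of changes and the number of genes. In (ii), $s^{1/2}$ is the order of the error made by always reporting that nothing has changed.

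**COROLLARY 1.** *For fixed $s\geqslant6$, the following are equivalent:*

(a) *$R\to0$ whenever $n/\log p\to\infty$;*

(b) *$R\to0$ along some sequence with $n=O(p^{1/2})$;*

(c) *$f$ is linear fractional.*

Up to scaling and adding a multiple of the identity, the only networks whose sparse changes can be learned at logarithmic cost are thus $\Sigma$ and $(\Sigma+\lambda I)^{-1}$.

The next two results give the two halves of Theorem 1, and also cover support recovery.

**THEOREM 2.** *Let $f$ be rational, let $p\geqslant3$, and assume Conditions* 1 *and* 2 *with $s\geqslant1$ and $s\epsilon_n^2\leqslant c$. Take $\lambda_n$ to be a sufficiently large constant multiple of $\epsilon_n$. With probability at least $1-C/p$, the estimator* (3) *satisfies*
$$\|\hat\Delta-\Delta_0\|_{\mathrm F}\leqslant\tau_n=Cs^{1/2}\lambda_n .$$
*On this event, thresholding $\hat\Delta$ at $\tau_n$ recovers the signed support of $\Delta_0$ if its nonzero entries exceed $2\tau_n$ in magnitude.*

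**THEOREM 3.** *Let $k\leqslant L$ be a positive integer, where $L$ may be infinite. Let $n\geqslant2$, $p\geqslant p_0$ and $6\leqslant s\leqslant p$, and put*
$$\delta_n=\min\left[1,\left\{\frac{\log s}{n}\Big(1+\frac pn\Big)^{k-1}\right\}^{1/2}\right].$$
*Every estimator has Frobenius error at least $cs^{1/2}\delta_n$ with probability at least $1/5$, for some pair satisfying Conditions* 1 *and* 2. *Every estimator of the off-diagonal support fails with probability at least $1/3$ for some such pair, even if all nonzero off-diagonal entries of $\Delta_0$ must have magnitude at least $c\delta_n$.*

Theorem 3 is derived from a general bound on how well two genes can be told apart. A *word* $w$ of length $|w|$ is a string in two letters, and $w(A,B)$ is the corresponding product of the matrices $A$ and $B$. The empty word gives the identity.

Let $\mathcal S\subset\mathbb R^p$ be a subspace with orthogonal projection $\Pi$. For a pair $\Sigma=(\Sigma_X,\Sigma_Y)$, write $O\Sigma O^{\mathrm T}$ for the pair with both matrices conjugated by $O$. Let $\bar P_\Sigma$ be the law of the data under $O\Sigma O^{\mathrm T}$, averaged over a uniformly distributed orthogonal matrix $O$ that fixes $\mathcal S$ pointwise.

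**THEOREM 4.** *Let $k\geqslant1$ and assume Condition* 2. *Suppose that $\Sigma_X$ and $\Sigma_Y$ both act as $\sigma I$ on a subspace $\mathcal F\perp\mathcal S$ with $\dim\mathcal F\geqslant p/2\geqslant k$. Let $u,u'\in\mathcal S$ be orthonormal, and suppose that for some scalars $c_w$,*
$$\Pi w(\Sigma_X,\Sigma_Y)u=c_wu,\qquad\Pi w(\Sigma_X,\Sigma_Y)u'=c_wu'\qquad(|w|<k). \tag{4}$$
*Suppose also that $|(\Sigma_g-\sigma I)u|\leqslant\delta$ and $|(\Sigma_g-\sigma I)u'|\leqslant\delta$ for $g\in\{X,Y\}$. Let $U$ be a quarter turn in the plane of $u$ and $u'$. Then, for every event $\mathcal E$ and $2\leqslant q\leqslant\min(n,p)$,*
$$\bar P_{U\Sigma U^{\mathrm T}}(\mathcal E)^{1/q}\leqslant\bar P_\Sigma(\mathcal E)^{1/q}+C\delta\left(\frac{n^k}{q\,p^{k-1}}\right)^{1/2},$$
*where $C$ depends only on $k$ and $J$.*

Informally, two genes that look alike in all products of fewer than $k$ covariance matrices cannot be distinguished with much fewer than $p^{1-1/k}$ observations. The bound applies to all procedures, with no computational restriction.

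## 5. Examples

Table 1 lists some consequences of Theorem 1.

Table 1. *Sample size required for a bounded number of changes; logarithmic factors are omitted when $L>1$, and the ridge parameters are positive and distinct*

| Network | $L$ | Sample size |
|---|---|---|
| $\Sigma$, $\ \Sigma^{-1}$, $\ (\Sigma+\lambda I)^{-1}$, $\ \Sigma(I+\Sigma)^{-1}$ | $1$ | $O(\log p)$ |
| $\Sigma+\Sigma^2$ | $2$ | $p^{1/2}$ |
| $\Sigma-\Sigma^{-1}$, $\ \Sigma(\Sigma^2+\lambda I)^{-1}$ | $3$ | $p^{2/3}$ |
| $\Sigma^m$, $\ \Sigma^{-m}$ for an integer $m\geqslant2$ | $m$ | $p^{1-1/m}$ |
| $\sum_{j=1}^m(\Sigma+\lambda_jI)^{-1}$ for $m\geqslant2$ | $2m-1$ | $p^{1-1/(2m-1)}$ |
| $\log\Sigma$, $\ \Sigma^\alpha$ for noninteger $\alpha$ | $\infty$ | $p^{1-o(1)}$ |

The usual degree of a rational function does not determine the cost: $x+x^2$ and $x-1/x$ both have degree two, but their exponents differ. The second of these also shows that a linear combination of two directly estimable networks need not be directly estimable. The last row rules out a logarithmic guarantee for any estimator in the model of Rayas et al. (2023), unless the individual networks are restricted beyond Condition 2.

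## 6. Discussion

The obstruction concerns locating and measuring changes, not detecting them. If $f$ is monotone and Lipschitz, expansion in the two eigenbases gives $\|\Delta_0\|_{\mathrm F}^2\leqslant C|\langle\Delta_0,\Sigma_Y-\Sigma_X\rangle|$. Hence $|\Sigma_Y-\Sigma_X|_\infty\geqslant cs^{-1/2}\|\Delta_0\|_{\mathrm F}$. A change of fixed size can therefore be detected with $O(s\log p)$ observations, even when finding its edges takes $p^{1-o(1)}$.

Some questions remain. When $s=p^{o(1)}$, the bounds in Theorem 1(i) differ by the factor $(\log p/\log s)^{1/2}$. The constants $c_\gamma$ in Theorem 1(ii) have not been determined, and they are small when $f$ is close to a polynomial of low degree. Finally, networks that depend on the coordinate system, such as partial correlation matrices and directed acyclic graphs, are not functions of the form $f(\Sigma)$ and are not covered.

## Appendix

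### *Proofs of theorems*

**LEMMA A1.** *Let $\hat\Sigma_1,\ldots,\hat\Sigma_k$ be independent sample covariance matrices, each formed from $m$ centred Gaussian vectors, with expectations $\Sigma_1,\ldots,\Sigma_k$ whose eigenvalues lie in $J$. For fixed $u,v$ and $1\leqslant t\leqslant m$, with probability at least $1-Ce^{-t}$,*
$$|u^{\mathrm T}(\hat\Sigma_1\cdots\hat\Sigma_k-\Sigma_1\cdots\Sigma_k)v|\leqslant C|u||v|(t/m)^{1/2}(1+p/m)^{(k-1)/2}.$$

*Proof.* For $k=1$ this is Bernstein's inequality. If $G$ is a standard Gaussian $m\times p$ matrix and $z$ is a unit vector, then $|G^{\mathrm T}Gz|^2$ is distributed as $\chi(\chi+\chi')$, with $\chi\sim\chi_m^2$ and $\chi'\sim\chi^2_{p-1}$. Hence $|\hat\Sigma_iz|\leqslant C(1+p/m)^{1/2}$ with probability at least $1-2e^{-m}$. The quantity to be bounded is the absolute value of
$$\sum_{i=1}^ku^{\mathrm T}\Sigma_1\cdots\Sigma_{i-1}(\hat\Sigma_i-\Sigma_i)\hat\Sigma_{i+1}\cdots\hat\Sigma_kv .$$
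Apply the two bounds from right to left, conditioning each time on the factors already used. □

For rational $f$, call $t\in\mathbb C$ *regular* if $P-tQ$ has $d$ distinct roots, and denote the set of these roots by $Z_t$. All but finitely many $t$ are regular. On $Z_t$, $f=t$ and $f'\neq0$. The next lemma is where the order enters the lower bound. Its first step is the division argument familiar from Alon (1999).

**LEMMA A2.** *A nonzero complex polynomial $F(x_0,\ldots,x_m)$ of total degree less than $L$ vanishes on all of $Z_t^{m+1}$ for only finitely many regular $t$.*

*Proof.* Suppose otherwise. After an injective relabelling of $t$, $Z_t$ is the set of roots of the monic polynomial $P_1-tQ_1$. Divide $F$ by $P_1(x_j)-tQ_1(x_j)$ in each variable. The remainder is a polynomial in $(x_0,\ldots,x_m,t)$ of degree less than $d$ in each $x_j$. For infinitely many $t$ it vanishes on a grid with $d$ points on each side, so it is identically zero.

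Since $F\neq0$, it follows that $F$ has degree at least $d$ in some variable, say $x_0$. Write $F=\sum_\beta F_\beta(x_0)y^\beta$, where $y=(x_1,\ldots,x_m)$, and fix $\alpha$ with $\deg F_\alpha\geqslant d$. By (1), $y^\alpha$ has degree less than $d_0$, so the division leaves it unchanged. Any other $y^\beta$ whose remainder contains $y^\alpha$ has degree at least $d$, and then $\deg F_\beta<d_0$. The coefficient of $y^\alpha$ in the full remainder is zero. Therefore the remainder $r$ in
$$F_\alpha(x_0)=\{P_1(x_0)-tQ_1(x_0)\}\,S(x_0,t)+r(x_0,t)$$
has degree less than $d_0$ in $x_0$.

The quotient $S$ is nonzero. If its leading term in $t$ is $S_j(x_0)t^j$, then the coefficient of $t^{j+1}$ in $r$ is $Q_1S_j$. This has degree at least $d_0$, a contradiction. □

**LEMMA A3.** *Let $f$ be rational and $1\leqslant k\leqslant L$. There are real symmetric matrices $A,B$ with eigenvalues in $J$, a unit vector $e$ and $\theta\neq0$ such that $f(B)-f(A)=\theta ee^{\mathrm T}$ and the vectors $w(A,B)e$, $|w|<k$, are linearly independent.*

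*Proof.* Choose an open interval $J_0\subset J$ on which $f'\neq0$, and let $f^{-1}$ be the inverse of $f$ there. For distinct $x_1,\ldots,x_N\in J_0$ and positive $\omega_1,\ldots,\omega_N$, put $A=\mathrm{diag}(x_i)$ and $e=(\omega_i^{1/2})$. For small $\theta$, let $B_\theta=f^{-1}\{f(A)+\theta ee^{\mathrm T}\}$. The vector $e$ can be normalized at the end by rescaling $\theta$.

The derivative of a continuously differentiable matrix function at a diagonal matrix is entrywise multiplication by its divided differences (Bhatia, 1997, Theorem V.3.3). Thus, as $\theta\to0$, the $(i,j)$ entry of $(B_\theta-A)/\theta$ tends to $e_ie_jK(x_i,x_j)$, where
$$K(x,y)=\frac{x-y}{f(x)-f(y)},\qquad K(x,x)=\frac1{f'(x)}.$$
Passing from words in $(A,B_\theta)$ to words in $\{A,(B_\theta-A)/\theta\}$ is an invertible linear substitution, and linear independence is an open condition. After a similarity transformation by $\mathrm{diag}(e)$, it therefore suffices to make the vectors
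$$w(A,D)\mathbf 1\quad(|w|<k),\qquad D_{ij}=K(x_i,x_j)\,\omega_j, \tag{A1}$$
independent, where $\mathbf 1$ is the vector of ones. Their minors are rational functions of $(x,\omega)$. A minor that is nonzero at one complex point cannot vanish on a real open set. It is thus enough to find complex $x_i$ and $\omega_i$ for which (A1) is independent.

Define a *cluster* to be a regular $t$ together with a sequence $z_0,\ldots,z_m\in Z_t$, repetitions being allowed. For small $\varepsilon>0$, attach to it the points $x_j$ near $z_j$ with $f(x_j)=t+\varepsilon^{j+1}$, and the weights $\omega_j=\varepsilon^{j+1}$. Use finitely many clusters with distinct values of $t$, and let $\varepsilon\to0$. The diagonal entries of $D$ and its entries between different clusters tend to zero. Within a cluster, $A\to\mathrm{diag}(z_j)$ and
$$D_{ij}=\frac{(x_i-x_j)\varepsilon^{j+1}}{\varepsilon^{i+1}-\varepsilon^{j+1}}\to\begin{cases}z_j-z_i,&j<i,\\0,&j>i.\end{cases}$$
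The limiting pair is a direct sum over clusters. By openness, it suffices to choose clusters such that no nonzero linear combination $\pi$ of words of length less than $k$ has $\pi(A,D)\mathbf 1=0$ in every limiting block.

Given $\pi\neq0$, let $m$ be the smallest number of letters $D$ in any of its words. Write the terms with exactly $m$ such letters as $\sum b_{i_0\cdots i_m}A^{i_m}D\cdots DA^{i_0}$. In the limiting block of a cluster with $m+1$ points, $D$ is strictly lower triangular, so all other terms vanish. The last coordinate of $\pi(A,D)\mathbf 1$ is then
$$\Big(\sum b_{i_0\cdots i_m}z_0^{i_0}\cdots z_m^{i_m}\Big)\prod_{j=1}^m(z_{j-1}-z_j).$$
This is a nonzero polynomial of degree less than $k\leqslant L$. By Lemma A2, it is nonzero for some cluster whose $t$ avoids any prescribed finite set. Hence, while the chosen clusters have a common relation $\pi$, a further cluster can be added that reduces the dimension of the space of common relations. After finitely many steps that space is zero. □

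**LEMMA A4.** *Let $k\leqslant L$ be a positive integer and let $\sigma\in J$. There are integers $r$ and $m\in\{2,3\}$ such that, for every sufficiently small $\delta>0$, some symmetric $r\times r$ matrices $A,B$ with eigenvalues in $J$ have the following properties.*

(i) *The matrix $f(B)-f(A)$ vanishes outside its leading $m\times m$ block and has at most three nonzero entries on or above the diagonal. Its first row has exactly one nonzero off-diagonal entry, in column two. All its nonzero off-diagonal entries have magnitude at least $c\delta$.*

(ii) *The $(1,j)$ and $(j,1)$ entries of $w(A,B)$ are zero for $2\leqslant j\leqslant m$ and $|w|<k$.*

(iii) *The first columns of $A-\sigma I$ and $B-\sigma I$ have length at most $C\delta$.*

*Proof.* First let $f$ be rational. Take $A_0,B_0,e$ from Lemma A3, put $A=A_0\oplus\sigma$ and $B=B_0\oplus\sigma$, and extend $e$ by a zero. For $\eta=(\zeta^{\mathrm T},1)^{\mathrm T}$, consider the equations
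$$\eta^{\mathrm T}w(A,B)(e-\delta\eta)=0\qquad(|w|<k). \tag{A2}$$
They hold at $(\delta,\zeta)=(0,0)$, where their derivative in $\zeta$ is surjective by Lemma A3. The implicit function theorem gives a solution with $|\zeta|\leqslant C\delta$.

Let $u$ and $v$ be the unit vectors along $\eta$ and $e-\delta\eta$. The empty word shows that they are orthogonal, so
$$e=u\sin\alpha+v\cos\alpha,\qquad\sin\alpha=\delta|\eta|. \tag{A3}$$
Express $A$ and $B$ in an orthonormal basis beginning with $u,v$, and take $m=2$. Then (i) follows from $f(B)-f(A)=\theta ee^{\mathrm T}$ and (A3). Property (ii) follows from (A2) and its transpose, and (iii) from $|\zeta|\leqslant C\delta$.

Now let $f$ be nonrational. The $2k$ functions $x^i$ and $x^if(x)$, $0\leqslant i<k$, are linearly independent on $J$, and hence on some $2k$ points of $J$. Let $A_0$ be the diagonal matrix of those points and let $e'=(2k)^{-1/2}\mathbf 1$. Write $f(A_0)e'=\beta e'+\beta'e$, where $e\perp e'$ is a unit vector. Then $\beta'\neq0$, and the vectors $A_0^ie$ and $A_0^ie'$, $i<k$, are independent.

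Put $A=A_0\oplus\sigma$, extend $e$ and $e'$ by zeros, and let $B=WAW$, where $W=I-2e'e'^{\mathrm T}$. Then
$$f(B)-f(A)=Wf(A)W-f(A)=-2\beta'(ee'^{\mathrm T}+e'e^{\mathrm T}).$$
As before, the equations $\eta^{\mathrm T}A^i(e-\delta\eta)=0$ and $\eta^{\mathrm T}A^ie'=0$, $i<k$, have a solution with $|\zeta|\leqslant C\delta$. Define $u$ and $v$ as above. Then $u,e',v$ are orthonormal and (A3) holds. In a basis beginning with $u,e',v$, properties (i) and (iii) hold with $m=3$.

Finally, $W$ preserves every subspace containing $e'$. By induction on $|w|$, both $w(A,B)v$ and $w(A,B)e'$ lie in the span of $A^iv$ and $A^ie'$, $i\leqslant|w|$. For $|w|<k$ this span is orthogonal to $u$, which proves (ii). □

*Proof of Theorem* 4. The argument differentiates a symmetry, in the manner of Ward identities in mathematical physics, and then decouples a Gaussian polynomial (cf. de la Peña & Giné, 1999).

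Put $h(\Sigma)=\bar P_\Sigma(\mathcal E)$. Then $h(\Sigma)=E_\Sigma(\phi)$, where $\phi\in[0,1]$ is the indicator of $\mathcal E$ averaged over rotations of the data. The function $h$ is smooth on positive definite pairs, and is invariant under orthogonal matrices that fix $\mathcal S$ pointwise. It may be assumed positive, since otherwise it is identically zero. Write $V_g=\Sigma_g-\sigma I$, and let $\partial_g(a,b)$ denote differentiation with respect to $\Sigma_g$ in the direction $ab^{\mathrm T}+ba^{\mathrm T}$.

For $a,b\perp\mathcal S$, invariance under the rotations generated by $ab^{\mathrm T}-ba^{\mathrm T}$ gives the identity
$$\sum_g\{\partial_g(a,V_gb)-\partial_g(b,V_ga)\}h=0, \tag{A4}$$
valid at every positive definite pair. At a pair satisfying the hypotheses, for $w=g_1\cdots g_j$ with $1\leqslant j\leqslant k$, $z\in\mathcal S$ and $v\perp\mathcal F$, define
$$T_w(z,v)=\partial_{g_1}(z,a_1)\,\partial_{g_2}(a_1,a_2)\cdots\partial_{g_j}(a_{j-1},v)\,h ,$$
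where $a_1,a_2,\ldots$ are orthonormal vectors in $\mathcal F$. For $j=1$ this means $\partial_{g_1}(z,v)h$. Orthogonal transformations of $\mathcal F$ fix $\Sigma$ and preserve $h$, so $T_w$ does not depend on the choice of the $a_i$. In particular, $T_w(u,u')=T_{\bar w}(u',u)$, where $\bar w$ is the reversed word.

The first step is a recursion. Let $j<k$, $a_0=z$ and $b\perp\mathcal S\oplus\mathcal F$. Put $a=a_j$ in (A4) and apply $\partial_{g_1}(a_0,a_1)\cdots\partial_{g_j}(a_{j-1},a_j)$. Since $V_ga_j=0$, the terms in which every derivative falls on $h$ sum to $\sum_gT_{wg}(z,V_gb)$. Each direction $a_{i-1}a_i^{\mathrm T}+a_ia_{i-1}^{\mathrm T}$ annihilates $b$. Each also annihilates $a_j$, except the last, which maps it to $a_{j-1}$. The only remaining term is therefore $-T_w(z,b)$. Taking $b=(I-\Pi)v$ gives
$$T_w(z,v)=T_w(z,\Pi v)+\sum_gT_{wg}\{z,V_g(I-\Pi)v\}\qquad(|w|<k). \tag{A5}$$

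Next let $G=uu'^{\mathrm T}-u'u^{\mathrm T}$ and move along the path $e^{tG}\Sigma e^{-tG}$, $|t|\leqslant\pi/2$. The hypotheses hold throughout, with $2\delta$ in place of $\delta$. With all quantities evaluated at the current point,
$$\frac{\mathrm dh}{\mathrm dt}=\sum_g\{T_g(u,V_gu')-T_g(u',V_gu)\}.$$
Define $V_w=V_{g_j}(I-\Pi)V_{g_{j-1}}\cdots(I-\Pi)V_{g_1}$. Repeated use of (A5) gives
$$\frac{\mathrm dh}{\mathrm dt}=\sum_{1\leqslant|w|<k}\{T_w(u,\Pi V_wu')-T_w(u',\Pi V_wu)\}+\sum_{|w|=k}\{T_w(u,V_wu')-T_w(u',V_wu)\}. \tag{A6}$$
For $|w|<k$, the matrix $\Pi V_w\Pi$ is a linear combination of products of matrices $\Pi w'(\Sigma_X,\Sigma_Y)\Pi$ with $|w'|<k$. By (4), it multiplies $u$ and $u'$ by the same scalar $b_w=u^{\mathrm T}V_wu$. Since $V_w^{\mathrm T}=V_{\bar w}$, it follows that $b_w=b_{\bar w}$. Reversing words now shows that the first sum in (A6) is zero. In the second sum, $|V_wu|$ and $|V_wu'|$ are at most $C\delta$.

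It remains to bound $T_w(z,v)$ for $|w|=k$ and $|z|=1$. Suppose for the moment that $\phi$ is any smooth function with compact support. The Gaussian heat equation gives
$$\partial_g(a,b)E(\phi)=\sum_{i=1}^nE(D_{g,i,a}D_{g,i,b}\phi),$$
where $D_{g,i,a}$ differentiates in the $i$th observation of group $g$ along $a$. Represent the data as $(2k)^{-1/2}$ times the sum of $2k$ independent copies. Integrate each of the $2k$ derivatives by parts against a different copy. With $a_0=z$ and $a_k=v$, this yields
$$\Big\{\prod_{j=1}^k\partial_{g_j}(a_{j-1},a_j)\Big\}E(\phi)=(2k)^kE\Big(\phi\prod_{j=1}^ka_{j-1}^{\mathrm T}G_{2j-1}^{\mathrm T}G_{2j}a_j\Big). \tag{A7}$$
Here $G_{2j-1}$ and $G_{2j}$ are the $n\times p$ data matrices of group $g_j$ in copies $2j-1$ and $2j$, multiplied on the right by $\Sigma_{g_j}^{-1}$. All $2k$ matrices are independent. Both sides of (A7) integrate $\phi$ against a finite signed measure, so the identity extends to every bounded measurable $\phi$.

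Return to the original $\phi$. Choose $k-1$ mutually orthogonal subspaces of $\mathcal F$, each of dimension $p_1=\lfloor p/(2k)\rfloor$, with projections $\Pi_j$. Average (A7) over $a_j$ in an orthonormal basis of the $j$th subspace. The left-hand side does not change, so
$$T_w(z,v)=(2k)^kp_1^{1-k}E(\phi\,\xi),\qquad\xi=z^{\mathrm T}G_1^{\mathrm T}G_2\Pi_1G_3^{\mathrm T}G_4\Pi_2\cdots G_{2k-1}^{\mathrm T}G_{2k}v .$$
For a fixed unit vector $y$ of the appropriate dimension, the $L^q$ norms of $|G_iy|$, $|G_i^{\mathrm T}y|$ and $z^{\mathrm T}G_1^{\mathrm T}y$ are at most $C(n+q)^{1/2}$, $C(p+q)^{1/2}$ and $Cq^{1/2}$. Successive conditioning and $q\leqslant\min(n,p)$ give
$$\{E(|\xi|^q)\}^{1/q}\leqslant C|v|\,q^{1/2}n^{k/2}p^{(k-1)/2}.$$
By Hölder's inequality, $0\leqslant\phi\leqslant1$ and (A6),
$$|\mathrm dh/\mathrm dt|\leqslant C\delta\,q^{1/2}(n^k/p^{k-1})^{1/2}\,h^{1-1/q}.$$
Integrating the derivative of $h^{1/q}$ over a quarter turn proves the theorem. □

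*Proof of Theorem* 3. If $n>p$, then $(1+p/n)^{k-1}\leqslant2^{k-1}$, so the claim follows from the case $k=1$. It can thus be assumed that $n\leqslant p$ or $k=1$. In either case $(p/n)^{k-1}\geqslant1$ and $(1+p/n)^{k-1}\leqslant C(p/n)^{k-1}$.

Apply Lemma A4 with $\delta=c_1\delta_n$, where $c_1$ is a small constant. Let $M=\min\{\lfloor s/3\rfloor,\lfloor p/(2r)\rfloor\}$, so that $M\geqslant\max(2,cs)$ for $p\geqslant p_0$. Let $\Sigma$ be the direct sum of $M$ copies of $(A,B)$, padded with $\sigma I$ on the remaining coordinates. Those remaining coordinates span $\mathcal F$. The first $m$ coordinates of all the copies span $\mathcal S$. Denote the first two coordinate vectors of copy $i$ by $u_i$ and $v_i$.

Let $\tau$ be a signed permutation of $u_1,\ldots,u_M$ that fixes all other coordinates, and write $\tau u_i=\pm u_{\nu(i)}$. For every orthogonal $O$ fixing $\mathcal S$ pointwise, the pair $O\tau\Sigma\tau^{\mathrm T}O^{\mathrm T}$ satisfies Conditions 1 and 2. Its differential network is supported on $\mathcal S$, so does not depend on $O$. In that network $v_i$ is joined to $u_{\nu(i)}$, with magnitude at least $c\delta$, and to no other $u_j$. Write $\bar P_\tau$ for $\bar P_{\tau\Sigma\tau^{\mathrm T}}$.

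Let $U_{ij}$ be a quarter turn in the plane of $u_i$ and $u_j$, with $U_{ii}=I$. By Lemma A4(ii) and (iii), Theorem 4 applies to $\tau\Sigma\tau^{\mathrm T}$ and the vectors $\tau u_i,\tau u_j$ when $i\neq j$. Take $q=\min(n,2\log_2M)$. Then $2\leqslant q\leqslant\min(n,p)$ and $qp^{k-1}/n^k\geqslant c\delta_n^2$. For small enough $c_1$, therefore, every event $\mathcal E$ satisfies
$$\bar P_{\tau U_{ij}}(\mathcal E)^{1/q}\leqslant\bar P_\tau(\mathcal E)^{1/q}+1/10 . \tag{A8}$$

Give $\tau$ the uniform distribution, fix $i$, and let $\rho$ be the probability that an estimator $\hat\nu(i)$ equals $\nu(i)$. In (A8) take $\mathcal E=\{\hat\nu(i)=\nu(j)\}$, where $\nu$ is the permutation belonging to $\tau$. The matrix $\tau U_{ij}$ is again uniform and sends $u_i$ to $\pm u_{\nu(j)}$. Taking $L^q$ norms over $\tau$ and an independent uniform $j$ gives
$$\rho^{1/q}\leqslant M^{-1/q}+1/10\leqslant2^{-1/2}+1/10 .$$
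Since $q\geqslant2$, it follows that $\rho<2/3$. The off-diagonal support determines $\nu(i)$, so the second claim is proved.

Given any estimator of $\Delta_0$, let $\hat\nu(i)$ be an index $j$ maximizing the magnitude of its $(v_i,u_j)$ entry. If $\hat\nu(i)\neq\nu(i)$, then row $v_i$ contains an error of size at least $c\delta/2$. The expected proportion of such $i$ exceeds $1/3$, so the proportion is at least $1/6$ with probability at least $1/5$. On that event the Frobenius error is at least $c\delta M^{1/2}$. This proves the first claim. □

*Proof of Theorem* 2. Write $Q_g=Q(\Sigma_g)$ and $E_g=\hat Q_g-Q_g$. Let $\|\cdot\|_{(2s)}$ be the largest spectral norm of a submatrix with at most $2s$ rows and $2s$ columns. The assumption gives $s\log p\leqslant cn$. Lemma A1 with $t=Cs\log p$, together with a union bound over $1/4$-nets of the sparse unit spheres, therefore gives
$$\|E_X\|_{(2s)}+\|E_Y\|_{(2s)}\leqslant Cs^{1/2}\epsilon_n \tag{A9}$$
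with probability at least $1-C/p$.

By (2),
$$\hat Q_X\Delta_0\hat Q_Y-\hat\Gamma=E_X\Delta_0\hat Q_Y+Q_X\Delta_0E_Y-\{\hat\Gamma-E(\hat\Gamma)\}.$$
Since $\|\Delta_0\|\leqslant C$, Lemma A1 with $t=3\log p$ bounds all entries of the last two terms by $C\epsilon_n$, with probability at least $1-C/p$. The matrix $\Delta_0$ has at most $2s$ nonzero columns, so the bound on $E_Y$ in (A9) implies that every column of $\Delta_0\hat Q_Y$ has length at most $C$. Conditioning on the second sample and using Lemma A1 again bounds the entries of the first term by $C\epsilon_n$. Thus, with probability at least $1-C/p$, $\Delta_0$ is feasible and (A9) holds.

On this event let $H=\hat\Delta-\Delta_0$, and let $H_0$ be its restriction to the support of $\Delta_0$. Minimality gives $|H-H_0|_1\leqslant|H_0|_1$, so $|H|_1\leqslant2(2s)^{1/2}\|H\|_{\mathrm F}$. Following Candès & Tao (2007), sort the remaining entries by decreasing magnitude and divide them into matrices $H_1,H_2,\ldots$ of $2s$ entries each. Then
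$$\sum_{i\geqslant0}\|H_i\|_{\mathrm F}\leqslant2\|H\|_{\mathrm F}+(2s)^{-1/2}|H-H_0|_1\leqslant3\|H\|_{\mathrm F}.$$
For any matrices $F$ and $F'$,
$$|\langle H_i,FH_jF'\rangle|\leqslant\|F\|_{(2s)}\|F'\|_{(2s)}\|H_i\|_{\mathrm F}\|H_j\|_{\mathrm F}.$$
Combining these bounds with (A9) and the feasibility of $\hat\Delta$ and $\Delta_0$ gives
$$\big(\min_JQ^2-Cs^{1/2}\epsilon_n\big)\|H\|_{\mathrm F}^2\leqslant\langle H,\hat Q_XH\hat Q_Y\rangle\leqslant2\lambda_n|H|_1\leqslant4(2s)^{1/2}\lambda_n\|H\|_{\mathrm F}.$$
The factor on the left is bounded away from zero when $c$ is small, which proves the error bound. The claim about thresholding follows from $|H|_\infty\leqslant\|H\|_{\mathrm F}$. □

*Proof of Theorem* 1 *and Corollary* 1. Part (i) follows from Theorem 2 and Theorem 3 with $k=L$, since $s\epsilon_n^2$ is within constant factors of $s\log p\,(n^{-1}+p^{L-1}n^{-L})$.

For part (ii), apply Theorem 3 with $k\geqslant1/(1-\gamma)$. If $n\leqslant p^\gamma$, then $p^{k-1}/n^k\geqslant1$, so $\delta_n=1$. This gives the lower bound, and also the necessity of $\liminf\log n/\log p\geqslant1$.

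For sufficiency, fix $\varepsilon>0$ and a polynomial $F$ with $|f-F|\leqslant\varepsilon$ on $J$. Estimate $F(\Sigma_Y)-F(\Sigma_X)$ by products of independent sample covariance matrices, as in § 3·2. For every fixed $k$, the assumed growth of $n$ implies that $n^{-1}\log p\,(1+p/n)^{k-1}\to0$. By Lemma A1, the estimate is entrywise within $3\varepsilon$ of $\Delta_0$ with probability tending to one. After thresholding at $3\varepsilon$, its Frobenius error is at most $6\varepsilon(2s)^{1/2}$. Since $\varepsilon$ is arbitrary, $R\to0$.

In Corollary 1, (c) implies (a) by Theorem 2 with $L=1$, and (a) clearly implies (b). If (c) fails, then $L\geqslant2$, and Theorem 3 with $k=2$ bounds $R$ away from zero whenever $n=O(p^{1/2})$. □
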